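# The VC Dimension of Latin Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Latin square of order $n$ is the table of a cancellative binary operation on $n$ symbols. The VC dimension of the class $\mathcal L_n$ of these tables counts how many questions "is $a\circ b=c$?" can have independent answers, and it is at most $n^2$. Hatami and Qian placed the shortfall from $n^2$ between $\Omega(n)$ and $(e+o(1))n^{5/3}$, and left its asymptotics open. We improve both bounds:
$$n^{5/3}e^{-O(\sqrt{\log n})}\ \le\ n^2-\mathrm{VC}(\mathcal L_n)\ =\ o(n^{5/3}).$$
The exponent is therefore $5/3$, although the shortfall is not of order $n^{5/3}$. The remaining subpolynomial factor is tied to the Ruzsa–Szemerédi problem: any rate in our $o(\cdot)$ gives a rate in the $(6,3)$-theorem.

## 1 Introduction

A concept class *shatters* a set of instances when it realises every labelling of them. On such a set, the observed labels place no constraint on the others. The size of the largest shattered set, the VC dimension, is the basic measure of capacity in learning theory.

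Latin squares are a natural class of structured targets. They contain all group tables, which are standard tasks in the study of generalisation [18]. A square has $n^2$ entries, so no more than $n^2$ statements about its entries can be shattered. The row and column constraints must remove some of this freedom. We ask: *how much capacity do the Latin constraints remove?*

We measure the loss by the *deficiency* $\Delta(n)=n^2-\mathrm{VC}(\mathcal L_n)$. Hatami and Qian [8] proved $\Delta(n)\le(e+o(1))n^{5/3}$ and noted that $\Delta(n)=\Omega(n)$. In their concluding section they raise two problems: to improve the linear bound, and to determine the asymptotics of the dimension.

We solve the first problem, and the second up to a factor $n^{o(1)}$ in the deficiency. Both of our bounds concern one kind of obstruction. View a Latin square as a decomposition of $K_{n,n,n}$ into triangles, and call a set of its triangles *clean* if their edges form no further triangle. A clean set cannot be rearranged on its own, so a large one prevents shattering. Our main work is a converse: in a suitably random square, the absence of large clean sets allows every subset of a fixed, nearly complete set of entries to be replaced.

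**Contributions.**

- The bound $\Delta(n)\ge n^{5/3-o(1)}$, which raises the exponent from $1$ to its true value.
- The bound $\Delta(n)=o(n^{5/3})$, which shows that the counting argument of [8] does not give the true order.
- An inequality that turns any upper bound on $\Delta(n)$ into an upper bound for the $(6,3)$-problem.

**Paper Organization.** Section 2 reviews earlier work and Section 3 sets up the class. Section 4 states the theorem and derives it from three lemmas. Section 5 concludes. Appendix A proves the two longer lemmas and states the external results.

## 2 Related Work

*Learning-theoretic* parameters of Latin squares were studied by Hatami and Qian [8]. Their bound on the VC dimension combines Pajor's lemma with a count of partial Latin squares due to Ghandehari, Hatami and Mahmoodian [7]. The minimum teaching dimension was recently shown by Bean [2] to be $\lfloor n^2/4\rfloor$. That result concerns the easiest single target and does not determine the VC dimension.

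*Extremal* work on clean sets begins with Ruzsa and Szemerédi [19], whose construction uses Behrend's sets [3]. Nie, Spiro and Verstraëte [17] find such sets inside other hypergraphs by a random map to a template, followed by deletion. Lemma 4.2 is the argument of their Proposition 3.1, applied to a Latin square. Sparse versions of the $(6,3)$-theorem go back to Kohayakawa, Łuczak and Rödl [15]. We obtain the one we need from hypergraph containers [1, 20]. The marking procedure in Lemma A.5 adapts the method of Kleitman and Winston [14].

*Design-theoretic* constructions often reserve a flexible structure, solve the problem approximately, and use the reserve to finish [11]. We follow this plan, with one reserve serving all labellings. We use the spread distributions of Jain and Pham [9] and Keevash [12], and Kahn's rounding theorem [10].

## 3 Latin Squares as a Concept Class

### 3.1 Triangles, packings, and shattering

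Let $V_1,V_2,V_3$ be disjoint $n$-sets of rows, columns and symbols, with union $V$. The complete tripartite graph on these *parts* consists of three bipartite *sides*. We identify a triple in $V_1\times V_2\times V_3$ with its triangle.

A *packing* of order $n$ is a set $U$ of edge-disjoint triangles. Write $G(U)$ for its edge set and $\deg_U(v)$ for the number of its triangles containing $v$. A Latin square is a packing of size $n^2$. A set $S$ of triples is shattered by $\mathcal L_n$ if, for every $U\subseteq S$, some $L\in\mathcal L_n$ has $L\cap S=S\setminus U$.

The following standard construction lets us work with degrees alone.

**Lemma 3.1 (Completion).** *Let $P$ be a packing of order $n$ in which every vertex has degree $n-K$. Some Latin square of order $n+K$ has exactly $P$ as its set of triangles inside $V$.*

*Proof.* On each side the uncovered edges form a $K$-regular bipartite graph. By König's theorem [13], this graph splits into $K$ perfect matchings. Add $K$ new vertices to each part, and join each matching to its own new vertex in the remaining part. Finally, place a Latin square of order $K$ on the new vertices. ∎

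### 3.2 Rigid and clean packings

A *stray* triangle of a packing $U$ is a triangle of the graph $G(U)$ that does not belong to $U$. Its edges come from three different members of $U$. If $U$ is contained in a packing $L$, then no stray triangle of $U$ belongs to $L$.

Call $U$ *clean* if it has no stray triangle, and *rigid* if it is the only packing with edge set $G(U)$. Clean packings are rigid, and both properties pass to subsets.

Let $\mathrm{rs}(k)$ be the largest size of a clean packing of order $k$. Estimating $\mathrm{rs}(k)$ is the $(6,3)$-problem, and it is known [3, 19] that
$$k^2e^{-O(\sqrt{\log k})}\le \mathrm{rs}(k)=o(k^2).\tag{1}$$

**Lemma 3.2 (Reduction to rigid packings).** *For $U\subseteq L\in\mathcal L_n$, there are a rigid $U_0\subseteq U$ and a packing $P$, disjoint from $L$, with $G(P)=G(U\setminus U_0)$.*

*Proof.* Take a minimal $U_0\subseteq U$ for which such a $P$ exists; $U$ itself qualifies. Suppose a packing $U'\ne U_0$ has $G(U')=G(U_0)$. Then $U'\setminus U_0$ consists of stray triangles and covers exactly $G(U_0\setminus U')$. So $U_0\cap U'$ also qualifies, contradicting minimality. ∎

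## 4 Two Bounds on the Deficiency

**Informal Results.** Every Latin square contains a clean set of $n^{5/3-o(1)}$ entries, and a shattered set must omit a comparable number of entries. In the other direction, a well-chosen square becomes shattered after we omit $o(n^{5/3})$ entries.

### 4.1 The main results

**Theorem 4.1 (VC dimension of Latin squares).** *Let $\Delta(n)=n^2-\mathrm{VC}(\mathcal L_n)$.*

*(i) (Obstruction.) Whenever $k^3\ge2n$,*
$$\Delta(n)\ \ge\ \frac{n^2\,\mathrm{rs}(k)}{6k^3}.\tag{2}$$
*In particular, $\Delta(n)\ge n^{5/3}e^{-O(\sqrt{\log n})}$.*

*(ii) (Construction.) $\Delta(n)=o(n^{5/3})$ as $n\to\infty$.*

#### 4.1.1 The obstruction: a clean subset

**Lemma 4.2 (Clean subsets).** *If $k^3\ge 2n$, every $L\in\mathcal L_n$ has a clean subset of size at least $n^2\,\mathrm{rs}(k)/(2k^3)$.*

*Proof.* Fix a largest clean packing $H$ of order $k$, and put $\pi=\mathrm{rs}(k)/k^3$. Let $\phi$ send each vertex, independently and uniformly, to the corresponding part of $H$. Let $U$ consist of the triangles of $L$ that $\phi$ maps into $H$. Then $\mathbb E|U|=\pi n^2$.

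Take a triple $(r,c,s)\notin L$. Its edges lie in members $(r',c,s)$, $(r,c',s)$, $(r,c,s')$ of $L$, and the six vertices involved are distinct. If $(r,c,s)$ is stray for $U$, its image is a triangle of $G(H)$, and hence a member of $H$. Since $H$ is a packing, this forces $\phi(r')=\phi(r)$, $\phi(c')=\phi(c)$ and $\phi(s')=\phi(s)$. The probability of this event is $\pi/k^3$.

Delete one member of $U$ to destroy each stray triangle. What remains is clean, and its expected size is at least $\pi n^2-\pi n^3/k^3\ge\pi n^2/2$. ∎

*Proof of Theorem 4.1(i).* Let $S$ be shattered, with $|S|=n^2-h$. Then $S\subseteq L$ for some $L\in\mathcal L_n$. Take the clean set $U^*\subseteq L$ of Lemma 4.2 and put $U=U^*\cap S$, so that $|U|\ge|U^*|-h$.

Choose $L'\in\mathcal L_n$ with $L'\cap S=S\setminus U$. The other $|U|+h$ triangles of $L'$ decompose $G(U)\cup G(L\setminus S)$. None of them belongs to $U$, and $U$ is clean. Hence each uses one of the $3h$ edges of $G(L\setminus S)$.

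It follows that $|U^*|\le|U|+h\le3h$, which gives (2). For the last claim, take $k=\lceil(2n)^{1/3}\rceil$ and use (1). ∎

#### 4.1.2 The construction: a reserve and a replacement

Fix $\delta\in(0,1)$ and put
$$t=\lceil\delta n^{2/3}\rceil,\qquad \ell=\lceil\delta n^{1/6}\rceil,\qquad q=n^{-1/2},\qquad m=\lceil n^{3/5}\rceil .$$
Asymptotic statements are for $n\to\infty$ with $\delta$ fixed, uniformly over vertices. The numerical constants below have no significance beyond being absolute.

**Lemma 4.3 (Reserve).** *For large $n$, there is a graph $R\subseteq K_{n,n,n}$ containing edge-disjoint graphs $Q_1,\dots,Q_\ell$, with union $Q$, such that:*

- *(R1) Every vertex has $(493+o(1))t$ neighbours in $R$ in each of the other two parts.*
- *(R2) If $A,B$ lie in different parts and $|A|,|B|\ge m$, then each $Q_i$ has at least $q|A||B|/2$ edges between them.*
- *(R3) If $g:V\to\mathbb Z$ has the same sum on each part and $|g(v)-294t|\le4t$ for all $v$, then $g$ is the degree sequence of a packing in $R\setminus Q$.*

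**Lemma 4.4 (Replacement).** *For large $n$, there is $L\in\mathcal L_n$ whose set $S$ of triangles with no edge in $R$ satisfies:*

- *(S1) $\deg_S(v)=n-(1479+o(1))t$ for every $v$.*
- *(S2) For every $U\subseteq S$, there is a packing $P$ in $G(U)\cup Q$ with $P\cap L=\varnothing$ and $|\deg_P(v)-\deg_U(v)|\le3t$ for every $v$.*

The second lemma is the main step. In a random square, rigid sets have size $O(n^{5/3})$, while clean sets have size $o(n^{5/3})$. Linear programming duality turns this gap into a replacement for almost all of any rigid set. The error may still concentrate on a few vertices, for instance when $U$ is a whole row. At those vertices we permute the entries cyclically, using edges of $Q$. Both lemmas are proved in Appendix A.

*Proof of Theorem 4.1(ii).* Let $N$ be large. Put $K=\lfloor1185\,\delta N^{2/3}\rfloor$ and $n=N-K$, so that $K=(1185+o(1))t$. Take $R,Q,L,S$ of order $n$ from the two lemmas. We show that $\mathcal L_N$ shatters $S$.

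Given $U\subseteq S$, take $P$ from (S2). Then $P'=(S\setminus U)\cup P$ is a packing with no edge in $R\setminus Q$. The function
$$g(v)=n-K-\deg_{P'}(v)$$
has the same sum on each part. By (S1) and (S2), it satisfies $|g(v)-294t|\le3t+o(t)$.

Add to $P'$ the packing that (R3) provides for $g$. Every degree is now $n-K$, and the intersection with $S$ is still $S\setminus U$. Lemma 3.1 gives a Latin square of order $N$ with this same intersection. So $S$ is shattered, and
$$\Delta(N)\le(n+K)^2-|S|=(3849+o(1))\,\delta N^{5/3}.$$
Since $\delta$ was arbitrary, the claim follows. ∎

**Remark 4.5 (The remaining factor).** Taking $n=\lfloor k^3/2\rfloor$ in (2) gives
$$\mathrm{rs}(k)/k^2=O\big(\Delta(n)/n^{5/3}\big).$$
Thus part (ii) implies the $(6,3)$-theorem. Even the bound $\Delta(n)\le n^{5/3}/\log\log n$ would improve on the estimate for $\mathrm{rs}(k)$ given by Fox's removal lemma [5]. We do not determine the subpolynomial factor.

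**Remark 4.6 (Multiclass dimensions).** Regard a Latin square as a function from cells to symbols. A shattered set has at most one triple in each cell, so $\mathrm{VC}(\mathcal L_n)$ equals the graph dimension [16] of this multiclass family. Part (i) therefore also bounds its Natarajan and DS dimensions, which are at most the graph dimension [4].

## 5 Conclusion

The Latin constraints remove $n^{5/3-o(1)}$ from the largest possible VC dimension, and this loss is $o(n^{5/3})$. Clean subsets account for both statements. It remains open whether (2) has a quantitative converse, bounding $\Delta(n)/n^{5/3}$ by a fixed power of $\mathrm{rs}(k)/k^2$ for some $k=n^{\Theta(1)}$.

## A Proofs

We write "whp" for probability $1-o(1)$. The external results (E1)–(E4) are stated in Section A.6.

### A.1 The reserve

*Proof of Lemma 4.3.* Identify each part with $\mathbb Z_n$. Put $k=\lceil\sqrt n\rceil$ and $\lambda=\lceil24tk/n\rceil$, so that $k\lambda=(24+o(1))t$. The *steps* are the $2k$ terms of the two lists $1,2,\dots,k$ and $k,2k,\dots,k^2$.

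**Gadgets.** A *switch* in $V_a$ with step $\sigma$ consists of a first triangle, with $V_a$-vertex $x$, and a second triangle obtained by replacing $x$ with $x+\sigma$. At most one step is zero modulo $n$, and for that step the two triangles coincide. A *gadget* is a switch or a single triangle.

The $n$ simultaneous translates of a gadget are edge-disjoint, and we call them an *orbit*. Choose $2\lambda$ orbits of switches for each part and each step. Also choose $12t$ orbits of single triangles.

These $O(t)$ orbits can be chosen greedily to be edge-disjoint. Indeed, each type of orbit has $n^2$ placements, and an orbit occupies at most two difference classes on each side. So each earlier orbit excludes only $O(n)$ placements.

Each part has $4k\lambda=(96+o(1))t$ orbits of switches. A switch with nonzero step has one edge on one side and two edges on each of the others. Hence the union $E$ of all gadgets is regular on each side, of degree $(5\cdot96+12+o(1))t=(492+o(1))t$.

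**Random graphs.** Independently for each edge of $K_{n,n,n}$, assign it to $Q_i$ with probability $q$ for each $i\le\ell$, and otherwise leave it unassigned. Put $R=E\cup Q$. Discard every gadget with an edge in $Q$. Gadgets are discarded independently, each with probability $O(n^{-1/3})$. Chernoff and union bounds give the following whp:

- Every vertex has $(1+o(1))t$ neighbours in $Q$ in each other part.
- Every vertex lies in at most $\sqrt n$ discarded gadgets.
- For each part, step $\sigma$ and vertex $x$, at least $\lambda$ of the $2\lambda$ switches from $x$ to $x+\sigma$ survive.
- (R2) holds when $|A|=|B|=m$. Here the failure probability is at most $3\ell n^{2m}e^{-qm^2/8}$.

Fix such an outcome. The first two items give (R1). Averaging over $m$-subsets gives (R2).

**Prescribed degrees.** Let $g$ be as in (R3). Start with the first triangle of every surviving switch. This packing has all degrees $(288+o(1))t$. The amount still required at each vertex lies in $[0,11t]$, and these amounts have the same sum $M\le11tn$ on each part.

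Add any $M$ surviving single triangles. The remaining requirement $f$ satisfies $|f|\le12t$ and sums to zero on each part.

Fix a part. For each ordered pair $x,y$ of its vertices, choose $i,j\in\{1,\dots,k\}$ with $y-x\equiv i+kj\pmod n$. Send $(f(y)-f(x))_+/n$ units of flow along $x\to x+i\to y$. The net inflow at $y$ is then $f(y)$.

Each arc, specified by its tail and its step, lies on at most $k$ of these paths. So it carries at most $24tk/n\le\lambda$ units. By integrality of network flows, there is an integral flow with the same net inflows and at most $\lambda$ units on each arc.

For each unit on an arc, change one corresponding switch to its second triangle. This corrects the degrees in the chosen part and changes no others. Doing the same in all three parts proves (R3). ∎

### A.2 Rigid subsets of a random square

Fix $R$ and $Q_1,\dots,Q_\ell$ from now on. Draw $L$ from the distribution in (E1), and then permute each part uniformly and independently. We still have
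$$\Pr[U\subseteq L]\le(C_0/n)^{|U|}\quad\text{for every }U.\tag{3}$$

A *frame* consists of one set of edges on each side. Its *volume* is the product of the three sizes. Put $\kappa=e^{-13}/C_0$.

**Lemma A.1 (Counting).** *Fix a frame of volume at most $\kappa nu^3$. The probability that $L$ has a rigid subset of size $u$ with all its edges in the frame is at most $e^{-10u}$.*

*Proof.* A rigid packing is determined by its edges, and it has $u$ edges on each side. By the bound $\binom xu\le(ex/u)^u$, the frame contains at most $(e^3\kappa n)^u$ such packings. Apply (3). ∎

**Lemma A.2 (Local sparsity).** *Put $C_1=3\kappa^{-1/3}$. Whp, for every rigid $U\subseteq L$ and every $X\subseteq V$:*

- *(a) At most $C_1|X|^{2/3}n$ triangles of $U$ meet $X$.*
- *(b) At most $C_1|X|^{4/3}n^{1/3}$ triangles of $U$ have two or more vertices in $X$.*

*In particular, $|U|\le C_1n^{5/3}$.*

*Proof.* Let $|X|=x\ge1$. The triangles whose vertex in a given part lies in $X$ fit in a frame of volume at most $x^2n^4$. Those whose vertices in two given parts lie in $X$ fit in a frame of volume at most $x^4n^2$.

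Apply Lemma A.1 with $u=\lceil\kappa^{-1/3}x^{2/3}n\rceil$ and $u=\lceil\kappa^{-1/3}x^{4/3}n^{1/3}\rceil$, respectively. Both values are at least $xn^{1/3}$. The total failure probability is therefore at most $\sum_{x\ge1}6(3n)^xe^{-10xn^{1/3}}=o(1)$. The last claim is (a) with $X=V_1$. ∎

**Lemma A.3 (Clean subsets are smaller).** *For every fixed $\beta>0$, whp $L$ has no clean subset of size at least $\beta n^{5/3}$.*

*Proof.* Put $u=\lceil\beta n^{5/3}/4\rceil$ and $\varepsilon=\kappa\beta^3/64$. By (E2) and (E3), there is a deterministic family $\mathcal C$ of $\exp(o(n^{5/3}))$ graphs on $V$ with two properties. Every triangle-free graph on $V$ lies in some member. Also, each $C\in\mathcal C$ has a set $E_C$ of at most $\varepsilon n^2$ edges meeting all its triangles.

Let $U$ be clean, with $|U|\ge\beta n^{5/3}$. Select one edge from each member of $U$, uniformly and independently. The selected graph is always triangle-free. So some $C\in\mathcal C$ contains it with probability at least $1/|\mathcal C|$.

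If $z$ members of $U$ are not contained in $C$, this probability is at most $(2/3)^z$. Hence $z=o(n^{5/3})$. All other members of $U$ have an edge in $E_C$, and at least $u$ of them have such an edge on the same side.

These $u$ triangles form a rigid set. It lies in the frame consisting of $E_C$ on that side and all edges on the other two. This frame has volume at most $\varepsilon n^6\le\kappa nu^3$. There are only $3|\mathcal C|$ such frames, so Lemma A.1 and a union bound finish the proof. ∎

### A.3 Replacing most of a rigid packing

**Lemma A.4 (Dichotomy).** *For every $\varepsilon\in(0,1)$ there is $\zeta>0$ with the following property. Every packing $U$ has a clean subset of size at least $\zeta|U|$, or has at least $(1-\varepsilon)|U|$ edge-disjoint stray triangles.*

*Proof.* Take $\xi\le1$ from (E4), for error $\varepsilon/2$. Maximise $\sum_Tx_T$ over weights $0\le x_T\le\xi$ on the stray triangles, subject to total weight at most one on each edge.

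Two edges lie in at most one common triangle. So if the optimum is at least $(1-\varepsilon/2)|U|$, then (E4) gives the second alternative.

Otherwise, duality gives weights $y_e\ge0$ on $G(U)$ and $z_T\ge0$ on the stray triangles such that
$$y(T)+z_T\ge1\ \text{ for every stray }T,\qquad \sum_ey_e+\xi\sum_Tz_T<(1-\varepsilon/2)|U|.$$
Here $y(T)$ is the total weight of the edges of $T$. Since $\sum_ey_e=\sum_{T\in U}y(T)$, at least $\varepsilon|U|/4$ members of $U$ have $y(T)\le1-\varepsilon/4$.

Record the three edge weights of each such member, ordered by side, as a point of $[0,1]^3$. Divide this cube into $\lceil24/\varepsilon\rceil^3$ equal cubes. One of them contains the points of a set $U'\subseteq U$ with $|U'|\ge\alpha|U|$, where $\alpha=(\varepsilon/4)\lceil24/\varepsilon\rceil^{-3}$.

A stray triangle $T$ of $U'$ is also stray for $U$. It takes its edge on each side from a member of $U'$, so
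$$y(T)\le1-\varepsilon/4+3\varepsilon/24=1-\varepsilon/8.$$
Thus $z_T\ge\varepsilon/8$. It follows that $U'$ has at most $M|U|$ stray triangles, where $M=8/(\varepsilon\xi)$.

Keep each member of $U'$ independently with probability $p=\sqrt{\alpha/(2M)}$. Then delete one member for each surviving stray triangle. The result is clean, and its expected size is at least $(p\alpha-p^3M)|U|=p\alpha|U|/2$. ∎

Lemmas A.2–A.4 have the following consequence. For each fixed $\eta\in(0,1)$, whp
$$\text{every rigid }U\subseteq L\text{ has at least }|U|-\eta n^{5/3}\text{ edge-disjoint stray triangles.}\tag{4}$$
This is trivial if $|U|\le\eta n^{5/3}$. Otherwise, use $|U|\le C_1n^{5/3}$, Lemma A.4 with $\varepsilon=\eta/C_1$, and Lemma A.3 with $\beta=\zeta\eta$.

### A.4 Rotations

We describe rotations about rows. The definitions and both lemmas apply equally to the other two parts.

Let $W\subseteq L$, let $v\in V_1$, and let $Z$ be a graph. Form a digraph on the triangles of $W$ at $v$. It has an arc from $(v,c,s)$ to a different triangle $(v,c',s')$ whenever $cs'\in Z$.

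Given a directed cycle $(v,c_1,s_1),\dots,(v,c_h,s_h)$, its *rotation* replaces these triangles by the triangles $(v,c_i,s_{i+1})$, with indices modulo $h$. The new triangles lie outside $L$ and give every vertex the same degree as before. They use the same edges at $v$, together with $h$ distinct edges of $Z$.

Call $W$ *stuck for $Z$* if all these digraphs are acyclic and every row has degree either zero or at least $t$ in $W$. The next lemma shows that a rigid set can be stuck only after many reserve edges have been spent.

**Lemma A.5 (Stuck sets).** *There is an absolute constant $c_*>0$ such that whp the following holds. If $Y\subseteq Q_r$ for some $r\le\ell$, and a nonempty rigid $W\subseteq L$ is stuck for $Q_r\setminus Y$, then*
$$|Y|\ \ge\ \min\Big\{\frac{|W|}{\log^2n},\ c_*q\,(t^2|W|)^{2/3}\Big\}.$$

*Proof.* Define $c_*$ by $64\cdot32^3c_*^{3/2}=\kappa$. Suppose that $r,Y,W$ violate the bound, and put $Z=Q_r\setminus Y$ and $w=|W|\ge t$. Let $j\le w/t$ be the number of rows that $W$ meets. Define $\theta>0$ by
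$$\theta^4n^2=c_*(t^2w)^{2/3}.$$
Then $|Y|<q\theta^4n^2$. We will place $w/32$ triangles of $W$ in a small frame with a short description.

**Step 1: scanning a row.** Fix a row $v$ that $W$ meets. By acyclicity, its triangles can be ordered as $(v,c_1,s_1),\dots,(v,c_d,s_d)$ so that $c_is_{i'}\notin Z$ whenever $i<i'$.

Start with $B_1=V_3$. If $c_i$ has at least $q|B_i|/8$ neighbours in $B_i$ in the graph $Z$, *mark* $c_i$ and remove these neighbours to form $B_{i+1}$. Otherwise set $B_{i+1}=B_i$.

The ordering ensures that $B_i\supseteq\{s_i,\dots,s_d\}$. Each mark multiplies the size of the set by at most $1-q/8$. So there are at most $1+8q^{-1}\log n\le m$ marks.

We claim that all but $O(m\log n)$ indices $i$ satisfy
$$\deg_Y(c_i)\ge q|B_i|/8,\tag{5}$$
where $\deg_Y$ denotes degree in the graph $Y$. Set aside the last $m$ indices, and group the others by the value of $\lfloor\log_2|B_i|\rfloor$. Let $B$ be the smallest set in a group. Then $|B|\ge m$, and every $B_i$ in the group satisfies $B\subseteq B_i$ and $|B|\ge|B_i|/2$.

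By (R2), fewer than $m$ columns have fewer than $q|B|/2$ neighbours in $B$ in the graph $Q_r$. Every other unmarked $c_i$ in the group sends at least $q|B_i|/4$ edges of $Q_r$ into $B_i$. Fewer than $q|B_i|/8$ of these edges lie in $Z$, so (5) holds. There are $O(\log n)$ groups, which proves the claim.

**Step 2: four levels.** For $a\in\{0,1,2,3\}$, let $B_v^a$ be the largest set in the chain $(B_i)$ of size at most $\theta^an$. Take it to be empty if there is no such set. Define also the following sets of columns, which do not depend on $v$:
$$A^a=\{c\in V_2:\deg_Y(c)\ge q\theta^{a+1}n/8\}\quad(a\le2),\qquad A^3=V_2.$$
The bound on $|Y|$ gives $|A^a|\le8\theta^{3-a}n$.

For an index $i$ satisfying (5), take the largest $a\le3$ with $|B_i|\le\theta^an$. Then $s_i\in B_v^a$ and $c_i\in A^a$.

Now repeat Steps 1 and 2 in the reverse order, exchanging the roles of columns and symbols. For $b\in\{0,1,2,3\}$, this gives column sets $\tilde A_v^b$ of size at most $\theta^bn$. It also gives symbol sets $\tilde B^b$, independent of $v$, of size at most $8\theta^{3-b}n$. All but $O(m\log n)$ indices $i$ have a level $b$ with $c_i\in\tilde A_v^b$ and $s_i\in\tilde B^b$.

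**Step 3: the frame.** Since $m\log n=o(t)$, at least half the triangles of $W$ receive both levels. Some pair $(a,b)$ is therefore shared by $u=\lceil w/32\rceil$ triangles. They form a rigid set in the frame
$$\{vs:s\in B_v^a\},\qquad\{vc:c\in\tilde A_v^b\},\qquad A^a\times\tilde B^b,$$
where $v$ ranges over the $j$ rows. The volume of this frame is at most
$$(j\theta^an)(j\theta^bn)(64\,\theta^{6-a-b}n^2)=64j^2\theta^6n^4\le64c_*^{3/2}w^3n\le\kappa nu^3.$$

**Step 4: the union bound.** Given $w$, the frame is determined by $r$, $a$, $b$, $Y$, the set of rows, and the two sequences of marks in each row. Since $|Y|<w/\log^2n$, the number of possibilities is at most
$$16\ell\,(3n^2+1)^{w/\log^2n}\,(n+1)^{(2m+1)w/t}=e^{o(w)},$$
uniformly for $w\ge t$. This list does not depend on $L$. By Lemma A.1, a violation has probability at most $\sum_{w\ge t}e^{o(w)-10w/32}=o(1)$. ∎

**Lemma A.6 (Clearing the rows).** *There is $\gamma=\gamma(\delta)>0$ such that the following holds for large $n$, on the event of Lemma A.5. Let $W\subseteq L$ be rigid, with $|W|\le\gamma n^{5/3}$. Then one can rotate disjoint subsets of $W$, using distinct edges of $Q$, so that fewer than $t$ triangles remain unrotated in each row.*

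*Proof.* Proceed in rounds $r=1,\dots,\ell$. Initially, and after each round, retire every row with fewer than $t$ unrotated triangles. In round $r$, rotate cycles of unrotated triangles in the active rows, using unused edges of $Q_r$, until no cycle remains.

Let $Y_r$ be the set of edges used in round $r$. Let $w_r$ count the unrotated triangles in active rows after that round. These triangles form a rigid set that is stuck for $Q_r\setminus Y_r$. Hence, whenever $w_r>0$,
$$w_{r-1}-w_r\ge|Y_r|\ge\min\{w_r/\log^2n,\ c_*q(t^2w_r)^{2/3}\}.$$

So the number of rounds with $w_r\in(x/2,x]$ is at most $1+\log^2n+x^{1/3}/(c_*qt^{4/3})$. Sum this over $x=2^{-i}\gamma n^{5/3}\ge1$. The number of rounds with $w_r>0$ is then
$$O\big(\log^3n+\gamma^{1/3}\delta^{-4/3}n^{1/6}\big),$$
with an absolute implied constant. This is less than $\ell$ if $\gamma$ is a sufficiently small multiple of $\delta^7$. Thus $w_\ell=0$. ∎

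### A.5 The replacement lemma

*Proof of Lemma 4.4.* We show that the random square $L$ satisfies both properties whp.

**Property (S1).** The triangles of $L$ at a vertex $v$ define a uniformly random bijection between the other two parts. By (R1), the expected number of them with an edge in $R$ is
$$3(493+o(1))t-O(t^2/n)=(1479+o(1))t.$$
A transposition in the bijection changes this number by at most two. By the bounded-differences inequality for permutations, a deviation of $n^{3/5}=o(t)$ has probability $e^{-\Omega(n^{1/5})}$. A union bound gives (S1).

**Property (S2).** Choose $\eta=\eta(\delta)\in(0,1)$ so small that
$$C_1(6\eta/\delta)^{1/3}<\delta/4\qquad\text{and}\qquad C_1(6\eta/\delta)^{2/3}\le\gamma.$$
Assume the conclusions of Lemma A.2 and of (4), and that of Lemma A.5 for all three parts.

Let $U\subseteq S$. By Lemma 3.2 we may assume that $U$ is rigid, because the rest can be replaced on exactly the same edges. By Lemma A.2, every nonempty $X\subseteq V$ with $|X|\le6\eta n/\delta$ has two properties:
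$$\text{at most }\gamma n^{5/3}\text{ triangles of }U\text{ meet }X;\tag{6}$$
$$\text{fewer than }t|X|/4\text{ triangles of }U\text{ have two or more vertices in }X.\tag{7}$$

**Step 1: the exceptional vertices.** Let $P_0$ be the packing of stray triangles given by (4). The differences $\deg_U(v)-\deg_{P_0}(v)$ are nonnegative, and their sum is at most $3\eta n^{5/3}$. So the set $X_0$ of vertices where the difference exceeds $t$ has size at most $3\eta n/\delta$.

Start with $X=X_0$. While some vertex outside $X$ lies in more than $t$ triangles of $U$ that meet $X$, add it to $X$. A triangle is counted in at most two additions.

If $|X|$ reached $2|X_0|>0$, then more than $t|X|/4$ triangles would have two vertices in $X$, contrary to (7). So the process ends with $|X|\le6\eta n/\delta$.

**Step 2: centres.** By (7), every nonempty $X'\subseteq X$ has a vertex that lies in at most $t$ triangles of $U$ containing another vertex of $X'$. Place such a vertex last and repeat on the rest. This orders $X$ so that each vertex lies in at most $t$ triangles of $U$ containing an earlier vertex.

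Let $W$ be the set of triangles of $U$ that meet $X$. Call the earliest $X$-vertex of such a triangle its *centre*. By this ordering and Step 1, every vertex of $V$ lies in at most $t$ triangles of $W$ of which it is not the centre.

**Step 3: the packing.** Split $W$ into three sets according to the part containing the centre. By (6), Lemma A.6 applies to each set, with rotations about that part. The three applications use different sides of $Q$. Let $P_1$ be the set of all new triangles, and put
$$P=P_1\cup\{T\in P_0:T\cap X=\varnothing\}.$$

Each triangle of $P_1$ has one edge of $Q$ and two edges of $G(U)$ incident to $X$, and no edge is used twice in $P_1$. The retained triangles of $P_0$ use neither kind of edge, since $G(U)\cap Q=\varnothing$. So $P$ is a packing in $G(U)\cup Q$. It is disjoint from $L$, because stray and rotated triangles lie outside $L$.

**Step 4: the degrees.** If $v\in X$, then $\deg_P(v)$ equals the number of triangles of $W$ at $v$ that were rotated. Fewer than $t$ triangles centred at $v$ were left unrotated, and at most $t$ triangles at $v$ have another centre. Hence
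$$\deg_U(v)-2t\le\deg_P(v)\le\deg_U(v).$$

If $v\notin X$, then $\deg_U(v)-t\le\deg_{P_0}(v)\le\deg_U(v)$. At most $2t$ edges of $G(U)$ join $v$ to $X$, so at most $2t$ triangles of $P_0$ at $v$ were dropped. Also $\deg_{P_1}(v)\le t$. Hence
$$\deg_U(v)-3t\le\deg_P(v)\le\deg_U(v)+t.$$
This proves (S2). ∎

### A.6 External results used

Besides (1), we use König's theorem, linear programming duality, integrality of flows, standard concentration inequalities, and the following four results.

**(E1) Spread Latin squares** [9, 12]. There is an absolute constant $C_0\ge1$ such that, for every large $n$, some distribution on $\mathcal L_n$ satisfies $\Pr[U\subseteq L]\le(C_0/n)^{|U|}$ for every set $U$ of triples.

**(E2) Containers** [1, 20]. For every $\varepsilon>0$ there is $C$ such that the following holds for all large $N$. There is a family of at most $N^{CN^{3/2}}$ graphs on $N$ given vertices, each with at most $\varepsilon N^3$ triangles, such that every triangle-free graph on these vertices is contained in a member of the family.

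**(E3) Triangle removal** [19, 5]. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that every $N$-vertex graph with at most $\varepsilon'N^3$ triangles can be made triangle-free by deleting at most $\varepsilon N^2$ edges.

**(E4) Rounding** ([10], extending [6]). For every $\varepsilon>0$ there is $\xi>0$ with the following property. Let $x$ be a fractional matching in a 3-uniform hypergraph, such that the hyperedges containing any two given vertices have total weight at most $\xi$. Then the hypergraph has a matching of size at least $(1-\varepsilon)\sum_Tx_T$.
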